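\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the longest memory that feedback can produce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary moving-average model with Gaussian innovations whose intercept and coefficients are measurable functions of the last $p$ observations. Under a uniform invertibility condition, we show that the marginal tails alone bound its rate of mixing. For nonlinear autoregressions, where only the intercept is present, we find the slowest possible rate at every order $p$, on the logarithmic scale and along a subsequence of lags. It is a power of the $p$-fold iterated logarithm for Pareto tails, and $\exp\{-c(\log k)^{(a/2)^p}\}$ for Weibull tails of index $a<2$. For Gaussian tails it is exponential below a threshold and polynomial above it, and a second threshold marks the onset of nonsummable autocorrelations.
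\end{abstract}

\noindent\emph{Keywords:} ACF; feedback; memory; mixing; tails; thresholds; weak Poincar\'e inequality.

\section{Introduction}

A moving average forgets its past after finitely many steps. Li, Ling and Tong \cite{LLT} showed that this changes when the coefficients are switched by past observations. The autocorrelation function (ACF) of their threshold moving-average (TMA) model need not cut off, although it decays exponentially. Their simplest example adds white noise to one of two levels, selected by the previous observation. Its ACF decays as slowly as one wishes when the levels are moved apart, even with normal noise. They contrasted this with the scarcity of nonlinear autoregressions having long memory, and noted that the same feedback can make the marginal distribution leptokurtic. In that example, longer memory requires larger amplitude. This raises a general question: for a given amplitude, how long can feedback of \emph{any} form remember?

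The usual rates for nonlinear time series come from conditions on the mechanism. Drift conditions give geometric ergodicity in Chan and Tong \cite{CT}, An and Huang \cite{AH} and Cline and Pu \cite{CP}, and slower rates in Douc \emph{et al.}\ \cite{DFMS} and Meitz and Saikkonen \cite{MS}. Particular Markov models with long memory are also known; see Chen, Hansen and Carrasco \cite{CHC} and Lu and Zhu \cite{LZ}. These results do not bound the memory of an unknown mechanism. The closest work that we know concerns a single Gaussian convolution. Wang and Wang \cite{WW} proved that a sub-Gaussian law convolved with a normal law satisfies a logarithmic Sobolev inequality if its sub-Gaussian scale is below that of the normal law. Block \emph{et al.}\ \cite{BJPR} showed that this can fail above that scale. Their critical value reappears here as the first threshold for feedback of order one.

In this paper, the feedback is any measurable rule based on the last $p$ observations. We assume that the innovations are standard normal and that the moving-average part is uniformly invertible. We prove that a tail bound on the marginal distribution implies an explicit rate of strong mixing, given by an optimization problem in $2p$ variables. No continuity, growth or drift condition is imposed on the intercept. When there are no lagged innovations, we construct models that attain this rate on the logarithmic scale along a subsequence of lags, for every $p$. For instance, let $y_n=\mu(y_{n-1})+e_n$ have tails no heavier than those of $N(0,1+\kappa)$. Whatever $\mu$ is, the ACF decays exponentially if $\kappa<1$ and is summable if $\kappa<3+2\sqrt2$. Neither constant can be increased. For autoregressions of order $p$, both thresholds are of size $1/p$.

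Two ideas are borrowed. Passing from estimates for sets to weak Poincar\'e inequalities, and from these to rates, follows R\"ockner and Wang \cite{RW}, Barthe, Cattiaux and Roberto \cite{BCR} and Andrieu \emph{et al.}\ \cite{ALPW}. Answering a rare large error by a still larger correction comes from coding for Gaussian channels with feedback, where it produces towers of exponentials; see Schalkwijk and Kailath \cite{SK} and Gallager and Nakibo\u glu \cite{GN}. A time series has no sender who knows the message, so our construction has to recover the message from a sliding window at every step.

Section~\ref{sec2} gives the general rate and its sharpness. Section~\ref{sec3} evaluates it for three classes of tails and treats the ACF. Section~\ref{sec4} concludes, and the Appendix contains the proofs.

\section{Mixing rates of models with feedback}\label{sec2}

Let $p\ge1$, $q\ge0$ and $Y_n=(y_{n-p+1},\dots,y_n)$. We consider the model
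\begin{equation}\label{model}
y_n=m_n+e_n,\qquad m_n=\mu(Y_{n-1})+\sum_{i=1}^q\phi_i(Y_{n-1})e_{n-i},
\end{equation}
where the $e_n$ are i.i.d.\ standard normal, $\mu$ and the $\phi_i$ are Borel functions, and
\begin{equation}\label{inv}
\sum_{i=1}^q|\phi_i(\cdot)|\le\phi<1 .
\end{equation}
The TMA model of \cite{LLT} with delay $d\le p$ has the form \eqref{model}, and \eqref{inv} is the invertibility condition used for it by Ling and Tong \cite{LT}. For $q=0$, \eqref{model} is the general nonlinear autoregression of order $p$ with additive normal noise.

A \emph{stationary solution} is a strictly stationary sequence $(y_n,e_n)$ satisfying \eqref{model} in which $e_{n+1}$ is independent of $\cF_n=\sigma(y_t,e_t:t\le n)$. We write $\rho_k$ for the ACF of $\{y_n\}$, when it exists, and
\[
\alpha_k=\sup\{|\PP(E\cap G)-\PP(E)\PP(G)|:E\in\sigma(y_t:t\le0),\ G\in\sigma(y_t:t\ge k)\}.
\]

To measure amplitude, call a continuous function $r$ on $[0,\infty)$ an \emph{envelope} if $r(0)=0$ and $r(w)/\sqrt w$ is positive and nondecreasing for $w>0$. The tail condition is
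\begin{equation}\label{tail}
\PP\{|m_1|>r(w)\}\le\exp\{-(1-o(1))w\}\qquad\text{as }w\to\infty .
\end{equation}
Since $y_1$ is the sum of $m_1$ and an independent standard normal variable, this is a condition on the marginal distribution of $\{y_n\}$.

Put $\Lambda=1+q\phi^2/(1-\phi^2)$. For $v>0$ and nonnegative numbers $x_1,z_1,\dots,x_p,z_p$, let
\[
U_i=\frac12\sum_{j\le i}x_j^2,\qquad V_i=v+\frac12\sum_{j\le i}z_j^2,\qquad 0\le i\le p .
\]
We call these numbers a \emph{plan at level $v$} if
\begin{equation}\label{plan}
x_i+z_i\ge r(U_{i-1})+r(V_{i-1})\quad(i<p),\qquad
x_p+z_p\ge\sqrt\Lambda\,\{r(U_{p-1})+r(V_{p-1})\}.
\end{equation}
Define
\[
B(v)=\min_{\text{plans at level }v}\max(U_p,V_p),\qquad D(t)=\sup\{v>0:B(v)-v\le t\}.
\]

These quantities have a simple meaning. Compare a typical past with a rare past of probability $e^{-v}$, and assign cost $w$ to an event of probability $e^{-w}$. The feedback can no longer distinguish the two pasts once the noise has made their next $p$ observations equal. At accumulated costs $U$ and $V$, condition \eqref{tail} allows the two conditional means to be $r(U)+r(V)$ apart. Innovations of sizes $x$ and $z$ close this gap, at further costs $x^2/2$ and $z^2/2$. The factor $\Lambda$ accounts for the difference left in the lagged innovations. Thus $e^{B(v)-v}$ should be the longest time for which the rare past can be remembered.

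\begin{theorem}\label{upper}
Suppose that a stationary solution of \eqref{model}--\eqref{inv} satisfies \eqref{tail} for an envelope $r$. If $B(v)=v$ for all $v$, then $\alpha_k$ decays faster than any power of $k$. Otherwise,
\[
\alpha_k\le\exp\{-(1-o(1))D(\log k)\}\qquad\text{as }k\to\infty .
\]
The bounds depend on the model only through $p$, $q$, $\phi$, $r$ and the $o(1)$ term in \eqref{tail}.
\end{theorem}

The value $\phi=1$ cannot be allowed. The equation $y_n=y_{n-1}+e_n-e_{n-1}$ has the stationary solution $y_n=Z+e_n$, where $Z$ is an independent random sign. Here $m_n$ is bounded and there is no mixing.

The next theorem shows that $D$ is the exact rate for nonlinear autoregressions.

\begin{theorem}\label{lower}
Let $q=0$, and let $r$ be an envelope with $B(v)>v$ for some $v$. There exist an integer-valued Borel function $\mu$, a stationary solution of \eqref{model} satisfying \eqref{tail}, and numbers $k_j\to\infty$ such that
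\[
\alpha_k\ge\exp\{-(1+o(1))D(\log k)\}
\]
as $k\to\infty$ through $\bigcup_j[k_j,2k_j]$. If $r(w)=O(e^{w/s_0})$ for some $s_0>2$, the model can be chosen so that, along the same lags,
\[
\rho_k\ge r(D(\log k))^2\exp\{-(1+o(1))D(\log k)\}.
\]
\end{theorem}

\section{The ACF under Gaussian, Weibull and Pareto tails}\label{sec3}

We begin with $q=0$ and marginal tails of Gaussian type:
\begin{equation}\label{gauss}
\PP(|y_0|>x)\le\exp\Bigl\{-(1-o(1))\frac{x^2}{2(1+\kappa)}\Bigr\},\qquad\kappa>0 .
\end{equation}
Let $\beta_p(\kappa)$ be the value of the convex problem of minimizing $\max(\sum_{i\le p}x_i^2,\,1+\sum_{i\le p}z_i^2)$ over $x_i,z_i\ge0$, subject to
\begin{equation}\label{socp}
x_i+z_i\ge\sqrt\kappa\,\Bigl\{\Bigl(\sum_{j<i}x_j^2\Bigr)^{1/2}+\Bigl(1+\sum_{j<i}z_j^2\Bigr)^{1/2}\Bigr\},\qquad 1\le i\le p .
\end{equation}
Let $\kappa_p$ be the value of $\kappa$ for which the recursion
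\begin{equation}\label{rec}
w_0=0,\qquad w_{i+1}=w_i+\kappa(1+\sqrt{w_i})^2
\end{equation}
gives $w_p=1$. We shall see that $\beta_p=1$ up to $\kappa_p$, after which $\beta_p$ increases continuously and strictly to infinity. Define $\kappa_p^*$ by $\beta_p(\kappa_p^*)=2$.

\begin{theorem}\label{thG}
Let $q=0$, and consider stationary solutions of \eqref{model} satisfying \eqref{gauss}.
\begin{itemize}
\item[(i)] If $\kappa<\kappa_p$, then $\alpha_k$ and $\rho_k$ decay exponentially. If $\kappa=\kappa_p$, they decay faster than any power.
\item[(ii)] If $\kappa>\kappa_p$, then $\alpha_k$ and $|\rho_k|$ are at most $k^{-\gamma+o(1)}$, where $\gamma=1/\{\beta_p(\kappa)-1\}$. For some model both equal $k^{-\gamma+o(1)}$ along a subsequence.
\item[(iii)] If $\kappa<\kappa_p^*$, then $\sum_k|\rho_k|<\infty$. If $\kappa>\kappa_p^*$, then $\sum_k|\rho_k|=\infty$ for some model.
\end{itemize}
\end{theorem}

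For heavier tails the rate has a closed form. Write $\log_p$ for the $p$-fold iterated logarithm.

\begin{theorem}\label{thH}
Consider a stationary solution of \eqref{model}--\eqref{inv}, with any $q\ge0$.
\begin{itemize}
\item[(i)] Suppose that $\PP(|y_0|>x)\le\exp\{-(1-o(1))\tau x^a\}$, where $\tau>0$ and $0<a<2$. Put $\nu=a/2$. Then $\alpha_k$ and $|\rho_k|$ are at most
\[
\exp\Bigl\{-(1-o(1))\,2^a(2^\nu\tau)^{(1-\nu^p)/(1-\nu)}\Bigl(\frac{\log k}{\Lambda}\Bigr)^{\nu^p}\Bigr\}.
\]
\item[(ii)] Suppose that $\PP(|y_0|>x)\le x^{-a+o(1)}$, where $a>0$. Then $\alpha_k\le(\log_pk)^{-a/2+o(1)}$. If $a>2$, then $|\rho_k|\le(\log_pk)^{1-a/2+o(1)}$.
\end{itemize}
For $q=0$, each bound is attained along a subsequence by a model satisfying the corresponding tail condition.
\end{theorem}

We illustrate the results with three special cases.

\begin{ex}
Let $p=1$ and $q=0$. For $\kappa\ge1$, the minimum in \eqref{socp} occurs when $x_1+z_1=\sqrt\kappa$ and $x_1^2=1+z_1^2$. Hence
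\[
\kappa_1=1,\qquad \gamma=\frac{4\kappa}{(\kappa-1)^2},\qquad \kappa_1^*=3+2\sqrt2 .
\]
This exponent is visible in the two-level model of \cite[Example 3.1]{LLT}. Take levels $0$ and $R$ with threshold $R(1+1/\kappa)/2$, where $\kappa>1$. As $R\to\infty$, on the logarithmic scale, the upper level has lifetime $k=\exp\{R^2(1-1/\kappa)^2/8\}$ and probability $\exp\{-R^2/(2\kappa)\}=k^{-\gamma}$. By Theorem~\ref{thG}, no first-order rule improves on this trade-off.
\end{ex}

\begin{ex}
Let $q=0$. For $p=2$, $\kappa_2\approx0.296$ is the square of the real root of $s^3+s^2+s=1$, and numerically $\kappa_2^*\approx1.42$. For large $p$, \eqref{rec} expresses $p\kappa_p$ as a Riemann sum, so
\[
p\kappa_p\to\int_0^1\frac{dw}{(1+\sqrt w)^2}=2\log2-1 .
\]
By Minkowski's inequality, the sum in braces in \eqref{socp} grows by a factor of at least $\sqrt{1+\kappa}$ at each step. Thus $\beta_p(\kappa)\ge(1+\kappa)^p/4$ and $\kappa_p<\kappa_p^*\le8^{1/p}-1$. Every $\kappa>0$ therefore permits a nonsummable ACF at some finite order, and the least such order is comparable to $1/\kappa$ as $\kappa\to0$.
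\end{ex}

\begin{ex}
Fix $p,q,\phi$ and $M$, and assume only that $\EE y_0^2\le M$. Markov's inequality and the uniformity in Theorem~\ref{upper} give
\[
\alpha_k\le(\log_pk)^{-1+o(1)}
\]
uniformly over all such stationary solutions of \eqref{model}--\eqref{inv}. The bound does not depend on the number of regimes or the location of the thresholds.
\end{ex}

\section{Concluding remarks}\label{sec4}

With Gaussian innovations and uniform invertibility, the order of the feedback and the marginal tails limit how long a series can remember. For nonlinear autoregressions we have found this limit on the logarithmic scale. It depends strongly on the order: under Pareto tails, each extra lag adds one iteration of the logarithm.

The extremal models have countably many regimes and attain the rate only along a subsequence of lags. For $q\ge1$ the Pareto rate remains sharp, since it does not involve $\Lambda$, but we do not claim that the dependence on $\Lambda$ is optimal for lighter tails. We have not decided summability at $\kappa=\kappa_p^*$, or treated non-Gaussian innovations.

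\appendix
\section{Proofs of theorems}

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $v$. We write $\cG_n=\sigma(y_t:t>n)$, and $B_r$ for $B$ when the envelope must be shown.

For $\lambda\ge1$ we have $r(w/\lambda)\le r(w)/\sqrt\lambda$. Moreover,
\begin{equation}\label{scale}
B(v)\ge\max\{v,r(v)^2/8\},\qquad B(\lambda v)\ge\lambda B(v),\qquad B_{r(\lambda\cdot)}(v)\le B_r(\lambda^pv).
\end{equation}
The first inequality follows from $x_1+z_1\ge r(v)$. For the second, divide a plan at level $\lambda v$ by $\sqrt\lambda$. For the third, take a plan for $r$ at level $\lambda^pv$ and multiply $(x_i,z_i)$ by $\lambda^{(i-p)/2}$. The new costs at level $v$ are at most $\lambda^{i-p}U_i$ and $\lambda^{i-p}V_i$, so \eqref{plan} holds for $r(\lambda\cdot)$.

Put $H(v)=B(v)-v$. By \eqref{scale}, $H(v)/v$ is nondecreasing. Unless $H\equiv0$, it follows that $H(v)\ge cv$ for large $v$, that $D(t)\to\infty$ and that $D(t)=O(t)$.

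\subsection{Proof of Theorem~\ref{upper}}

Fix $\lambda>1$. All constants in this proof depend only on $\lambda$ and the quantities listed in the theorem.

\medskip\noindent\emph{Step 1: the future cannot separate a rare past from a typical one.}
We claim that
\begin{equation}\label{overlap}
\PP(E\setminus G)+\PP(E'\cap G)\ge c\,e^{-B(\lambda v)}
\end{equation}
whenever $E,E'\in\cF_{-q}$, $G\in\cG_0$, $\PP(E)\ge e^{-v}$ and $\PP(E')\ge1/2$. It suffices to treat large $v$, since $c$ can then be reduced.

Choose $\delta>0$ with $(1+4\delta)^{p+1}\le\lambda$, and put $r_\delta(w)=r((1+4\delta)w)$. By \eqref{scale}, there is a plan for $r_\delta$ at level $v$ with
\[
(1+\delta)\max(U_p,V_p)\le B(\lambda v).
\]
Let $g_t=r_\delta(U_{t-1})+r_\delta(V_{t-1})$ and $s_t=z_t/(x_t+z_t)$ for $1\le t\le p$, and let $s_t=s_p$ for $t>p$. Note that $g_1\le\dots\le g_p$.

Take two independent copies of the process up to time $0$. Condition the first on $E$ and the second, marked by primes, on $E'$. From time $1$ on, give both copies the same observations
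\[
y_t=m_t+s_t\Delta_t+\zeta_t,\qquad\Delta_t=m_t'-m_t,
\]
where the $\zeta_t$ are fresh independent standard normal variables. Each copy computes its own conditional means and innovations from \eqref{model}. Thus $e_t=\zeta_t+s_t\Delta_t$ and $e_t'=\zeta_t-(1-s_t)\Delta_t$. Call the joint law $\QQ$, and define
\[
\Omega_0=\{|e_t-e_t'|\le g_1\text{ for }-q<t\le0\},\qquad
\Omega_t=\Omega_{t-1}\cap\{|\Delta_t|\le g_t\},\quad1\le t\le p .
\]
Since $E,E'\in\cF_{-q}$, we have $\QQ(\Omega_0)\ge3/4$ for large $v$.

For $t>p$ the copies share the window $Y_{t-1}$, so $|\Delta_t|\le\phi\max_{i\le q}|e_{t-i}-e'_{t-i}|$. Also $e_t-e_t'=\Delta_t$ for $t\ge1$. On $\Omega_p$ this gives $|\Delta_{p+j}|\le\phi^{\lceil j/q\rceil}g_p$ for $j\ge1$, with $\Delta_{p+j}=0$ if $q=0$. Therefore
\begin{equation}\label{energy}
\sum_{t\ge p}\Delta_t^2\le\Lambda g_p^2\le(x_p+z_p)^2\qquad\text{on }\Omega_p .
\end{equation}

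Let $0\le t\le p$. Let $F$ be an event of the first copy and $F'$ an event of the second. For $t<p$ we require them to be determined by time $t$; for $t=p$ they may involve all times. Then
\begin{equation}\label{change}
\begin{split}
\QQ(F\cap\Omega_t)^{(1+\delta)/\delta}&\le e^{(1+\delta)V_t}\,\PP(F\cap E),\\
\QQ(F'\cap\Omega_t)^{(1+\delta)/\delta}&\le2e^{(1+\delta)U_t}\,\PP(F'\cap E').
\end{split}
\end{equation}
To prove this, let $\QQ_0$ be the law obtained by replacing every $s_j$ by $0$. Under $\QQ_0$ the first copy has law $\PP(\cdot\mid E)$. Up to time $n$, the density of $\QQ$ with respect to $\QQ_0$ is
\[
Z=\exp\Bigl(\sum_{j=1}^ns_j\Delta_je_j-\Sigma\Bigr),\qquad\Sigma=\frac12\sum_{j=1}^ns_j^2\Delta_j^2 .
\]
The variable $Z^{1+\delta}e^{-\delta(1+\delta)\Sigma}$ is again a Gaussian likelihood ratio, so it has $\QQ_0$-mean one. On $\Omega_t$ we have $\Sigma\le V_t-v$. This holds for $n=t<p$ and, by \eqref{energy}, for every $n\ge p$ if $t=p$. H\"older's inequality now gives the first line of \eqref{change} for events determined by time $n$. When $t=p$, the monotone class theorem extends it to all events. The second line follows in the same way on replacing every $s_j$ by $1$.

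By \eqref{tail}, $\PP\{|m_1|>r(w)\}\le\exp\{-(1+\delta)w/(1+2\delta)\}$ for large $w$. For $t<p$, apply \eqref{change} to
\[
F=\{|m_{t+1}|>r((1+2\delta)V_t+\bar w)\},\qquad F'=\{|m'_{t+1}|>r((1+2\delta)U_t+\bar w)\}.
\]
If the constant $\bar w$ is large enough, both $\QQ(F\cap\Omega_t)$ and $\QQ(F'\cap\Omega_t)$ are at most $1/(8p)$. We have $r((1+2\delta)w+\bar w)\le r((1+3\delta)w)+C$ for all $w\ge0$. We also have $r_\delta(w)-r((1+3\delta)w)\to\infty$, and $V_t\ge v$. Hence, for large $v$, $|\Delta_{t+1}|\le g_{t+1}$ outside $F\cup F'$.

It follows that $\QQ(\Omega_p)\ge1/2$. The event $G$ is common to the two copies, and one of $\QQ(\Omega_p\setminus G)$ and $\QQ(\Omega_p\cap G)$ is at least $1/4$. So \eqref{change} with $t=p$ proves \eqref{overlap}.

\medskip\noindent\emph{Step 2: a variance inequality.}
Let $f$ be $\cF_{-q}$-measurable with $|f|\le1$, and let $g$ be $\cG_0$-measurable. We show that, for $v\ge1$,
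\begin{equation}\label{wpi}
\Var f\le Ce^{-v}+CK_v\,\EE(f-g)^2,\qquad K_v=v\,e^{B(\lambda v)-v}.
\end{equation}
Let $\bar f$ be a median of $f$. For $u>0$ take $E=\{f\ge\bar f+u\}$, $E'=\{f\le\bar f\}$ and $G=\{g>\bar f+u/2\}$. On the disjoint events $E\setminus G$ and $E'\cap G$ we have $|f-g|\ge u/2$. If $\PP(E)=e^{-w}$ with $w\le v$, then \eqref{overlap} and the monotonicity of $B(\lambda w)-w$ give
\[
\EE(f-g)^2\ge cu^2e^{-B(\lambda w)}\ge cu^2\,\PP(E)\,e^{v-B(\lambda v)}.
\]
The lower tail is treated alike. Thus, for all $u>0$,
\[
\PP(|f-\bar f|\ge u)\le2e^{-v}+Cu^{-2}e^{B(\lambda v)-v}\,\EE(f-g)^2 .
\]
Multiply by $2u$ and integrate over $[e^{-v/2},2]$. Smaller $u$ contribute at most $e^{-v}$ to $\EE(f-\bar f)^2$, and \eqref{wpi} follows.

\medskip\noindent\emph{Step 3: an approximate Markov property.}
Let $T\ge p+q$ and $\cH_T=\sigma(y_1,\dots,y_T)$. If $h$ is $\cG_0$-measurable, $h'$ is $\cF_T$-measurable and both are bounded by $1$, then
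\begin{equation}\label{markov}
\EE|\EE(h|\cF_T)-\EE(h|\cH_T)|\le Ce^{-cT},\qquad
\EE|\EE(h'|\cG_0)-\EE(h'|\cH_T)|\le Ce^{-cT}.
\end{equation}
For $q=0$ both differences vanish. For $q\ge1$, put $\tilde e_t=0$ for $t\le p$, and compute $\tilde e_t$ for $t>p$ from the observations by \eqref{model}. Along every path, for $t>p$,
\[
|e_t-\tilde e_t|\le d_t:=\phi^{\lceil(t-p)/q\rceil}\max_{p-q<j\le p}|e_j| .
\]
Compare the law of $(y_t)_{t>T}$ given $\cF_T$ with the law obtained by restarting \eqref{model} from $Y_T$ and $\tilde e_{T-q+1},\dots,\tilde e_T$. The latter law is $\cH_T$-measurable. The conditional means at time $t$ differ by at most $d_t$, so the relative entropy is at most $\frac12\sum_{t>T}d_t^2$. By Pinsker's inequality, $\EE(h|\cF_T)$ is within $Ce^{-cT}$ in $L^1$ of an $\cH_T$-measurable variable. This gives the first bound.

For the second bound, let $h$ be the sign of $\EE(h'|\cG_0)-\EE(h'|\cH_T)$. The quantity to be bounded equals $\EE[h'\{\EE(h|\cF_T)-\EE(h|\cH_T)\}]$, so the first bound applies.

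\medskip\noindent\emph{Step 4: iteration.}
Choose $T=O(B(\lambda v))$ so that the bound in \eqref{markov} is at most $e^{-v}/K_v$, and put $\ell=T+q$. Let $h$ be $\cG_0$-measurable and $h'$ be $\cF_0$-measurable, both bounded by $1$. Define
\[
f_j=\EE(h|\cF_{-j\ell}),\qquad f_j^*=\EE(h'|\cG_{j\ell}),\qquad j\ge0 .
\]
By \eqref{markov} and stationarity, $f_j$ is within mean square error $2e^{-v}/K_v$ of a $\cG_{-j\ell-T}$-measurable variable $g$. Apply \eqref{wpi}, shifted in time, to the pair $(f_{j+1},g)$. Since $\EE(f_j-f_{j+1})^2=\Var f_j-\Var f_{j+1}$, we obtain
\begin{equation}\label{iter}
\Var f_{j+1}\le Ce^{-v}+CK_v(\Var f_j-\Var f_{j+1}).
\end{equation}
Likewise, $f_j^*$ is within the same error of an $\cF_{j\ell+T}$-measurable variable $f$ bounded by $1$. Apply \eqref{wpi} to $(f,f_{j+1}^*)$ and use $\Var f^*_{j+1}\le\Var f_j^*\le2\Var f+Ce^{-v}$. This gives \eqref{iter} for $f_j^*$ as well.

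By \eqref{iter}, the excess of each variance over $Ce^{-v}$ shrinks at each step by the factor $CK_v/(1+CK_v)$. Both variances are therefore $O(e^{-v})$ at some $j=J=O(vK_v)$, uniformly in $h$ and $h'$.

Put $n=J\ell$. Now let $h'$ be $\cF_{-n}$-measurable and $h$ be $\cG_{n+T}$-measurable, both bounded by $1$. By \eqref{markov},
\[
\Cov(h',h)=\Cov\{h',\EE(h|\cF_T)\}=\Cov\{\EE(h'|\cG_0),\EE(h|\cH_T)\}+O(e^{-v}).
\]
Since $\Var\EE(h|\cH_T)\le\Var\EE(h|\cF_T)$, the Cauchy--Schwarz inequality shows that this is $O(e^{-v})$. Moreover, $2n+T=O(v^2B(\lambda v)e^{B(\lambda v)-v})$, which is $o(e^{B(\lambda^2v)-v})$ by \eqref{scale}. Renaming $\lambda^2$ as $\lambda$, we have proved that, for every $\lambda>1$ and all large $v$,
\begin{equation}\label{key}
\log k\ge H(\lambda v)+(\lambda-1)v\quad\Longrightarrow\quad\alpha_k\le Ce^{-v}.
\end{equation}

If $H\equiv0$, this gives $\alpha_k=O(k^{-1/(\lambda-1)})$ for every $\lambda>1$. Otherwise fix $\varepsilon\in(0,1)$ and take $\lambda v=(1-\varepsilon)D(\log k)$. As $H(u)/u$ is nondecreasing, $H(\lambda v)\le(1-\varepsilon)\log k$. As $D(t)=O(t)$, we have $(\lambda-1)v\le\varepsilon\log k$ when $\lambda$ is close to $1$. So \eqref{key} applies, and the theorem follows. \qed

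\subsection{Proof of Theorem~\ref{lower}}

We add one rare, long-lived state to an arbitrary bounded rule, and then repeat the operation. Let $\mu_0$ be an integer-valued Borel function with $|\mu_0|\le K$. Any bounded rule satisfies Doeblin's condition in $p$ steps, so it has a unique stationary law and is uniformly ergodic.

Fix $\varepsilon\in(0,1)$. For $\lambda>1$ and large $v$, put
\[
b=B(v/\lambda),\qquad \eta=e^{-b/\lambda},\qquad t_v=b/\lambda-v,\qquad k_v=e^{t_v/\lambda}.
\]
By \eqref{scale}, $H(v/\lambda^2)-(1-\lambda^{-2})v\le t_v<H(v)$. Recall that $H(u)/u$ is nondecreasing and eventually positive. We may therefore fix $\lambda$, as close to $1$ as we wish, so that $t_v/\lambda\ge H((1-\varepsilon)v)$ for large $v$. Then $t_v\ge cv$, $\eta e^v=e^{-t_v}\to0$, and
\begin{equation}\label{Dv}
(1-\varepsilon)v\le D(\log k)\le v\qquad\text{for }k\in[k_v,2k_v].
\end{equation}
Constants in Steps 1--4 may depend on $K$ and $\lambda$, and limits are taken as $v\to\infty$.

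\medskip\noindent\emph{Step 1: the rule.}
Choose $L=L(v)\to\infty$ with $r(L)=o(\sqrt v)$, so that $L<v<b$. Define the nondecreasing function
\[
\tilde r(w)=\lfloor r(\min(w,b))\rfloor\one(w>L),
\]
and put $R=\tilde r(v)$. Give each finite string of real numbers two scores, $U$ and $V$. The empty string has $U=0$ and $V=v$. Appending a number $y$ changes the scores by
\[
U\mapsto U+\tfrac12\{y+\tilde r(U)\}_+^2,\qquad V\mapsto V+\tfrac12\{\tilde r(V)-y\}_+^2 .
\]
Both maps are nondecreasing and never lower the score. Hence a string scores at least as much as any of its suffixes. For large $v$,
\begin{equation}\label{sep}
\max\{U(Y),V(Y)\}\ge b\qquad\text{for every }Y\in\mathbb R^p .
\end{equation}
Indeed, suppose that both scores of $Y=(y_1,\dots,y_p)$ are below $b$. Let $U_i,V_i$ be the scores of its first $i$ entries, $x_i=\{y_i+\tilde r(U_{i-1})\}_+$ and $z_i=\{\tilde r(V_{i-1})-y_i\}_+$. Since $r(V_{i-1})\ge c\sqrt v$,
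\[
x_i+z_i\ge r(U_{i-1})+r(V_{i-1})-2r(L)-2\ge\lambda^{-1/(2p)}\{r(U_{i-1})+r(V_{i-1})\}.
\]
So we have a plan for $r(\lambda^{-1/p}\cdot)$ at level $v$. By \eqref{scale} its value is at least $B(v/\lambda)=b$, a contradiction.

Let $I_1=[0,\eta]$ and $I_0=[R,R+\eta e^v]$. Assign to each window $Y$ a \emph{mode}, as follows. If an entry of $Y$ lies in $I_0\cup I_1$, the mode is the index of the interval containing the latest such entry. Otherwise the mode is $\one\{U(Y)\ge b\}$. Define
\[
\mu_v(Y)=\begin{cases}
\tilde r(V(Y)),&\text{in mode }1,\\
-\tilde r(U(Y)),&\text{in mode $0$ if }U(Y)>L,\\
\mu_0(Y),&\text{in mode $0$ if }U(Y)\le L .
\end{cases}
\]
This rule is integer-valued and bounded by $r(b)$. Consider its stationary solution, and let $S_n$ be the mode of $Y_n$.

If $S_{t-1}=0$, then $y_t+\tilde r(U(Y_{t-1}))\le e_t+K$. If $S_{t-1}=1$, then $\tilde r(V(Y_{t-1}))-y_t\le-e_t$. Both inequalities remain true when $Y_{t-1}$ is replaced by one of its suffixes. Adding the $p$ increments of the scores of $Y_n$ gives
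\begin{equation}\label{scores}
\begin{aligned}
S_{n-p}=\dots=S_{n-1}=0&\quad\Longrightarrow\quad U(Y_n)\le\frac12\sum_{t=n-p+1}^n(e_t+K)_+^2,\\
S_{n-p}=\dots=S_{n-1}=1&\quad\Longrightarrow\quad V(Y_n)\le v+\frac12\sum_{t=n-p+1}^n(-e_t)_+^2 .
\end{aligned}
\end{equation}
Each half-sum here is independent of $S_{n-p}$, and is at least $w$ with probability at most $Ce^{-w/\lambda}$.

\medskip\noindent\emph{Step 2: the frequency of mode $1$.}
Put $\pi=\PP(S_0=1)$ and $\sigma=\PP(S_0\ne S_1)$. We prove that
\begin{equation}\label{freq}
ce^{-v}\le\pi\le Ce^{-v},\qquad\sigma\le C\eta .
\end{equation}
Call time $n$ \emph{settled in mode $i$} if $S_{n-p+1}=\dots=S_n=i$. Let $u_i$ be the probability that time $0$ is settled in mode $i$ and $S_1\ne i$. A change from mode $0$ requires $y_1\in I_1$ or $U(Y_1)\ge b$. A change from mode $1$ requires $y_1\in I_0$ or $U(Y_1)<b$, and the latter implies $V(Y_1)\ge b$ by \eqref{sep}. The conditional density of $y_1$ is less than $1$, so \eqref{scores} yields
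\[
u_0\le C\eta,\qquad u_1\le C\pi\eta e^v .
\]

Given the past at any time, with probability at least $c$ the next $3p$ innovations are at most $-K$ and the next $3p$ observations avoid $I_0\cup I_1$. On this event the last $2p+1$ modes are determined by $U$ alone. Also, $U(Y_n)$ cannot increase in a step taken from mode $0$ with innovation at most $-K$. These modes thus form a run of ones followed by a run of zeros, and a settled time occurs. The conditional mean waiting time for a settled time is consequently at most $C$. Every change of mode occurs at a settled time, or during the wait for the next settled time after such a change. Hence
\begin{equation}\label{sig}
\sigma\le C(u_0+u_1)\le C\eta(1+\pi e^v)=o(e^{-v}+\pi).
\end{equation}

Let $J_i$ be the probability that time $0$ is settled in mode $i$ and the next settled time has the other mode. Then $J_i\le u_i$. Transitions of the two kinds alternate, so $J_0=J_1$ by stationarity.

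The event that $S_{-p}=1$ and $e_{1-p},\dots,e_0\ge0$ has probability $2^{-p}\pi$. On it, unless the mode changes during $[-p,0]$, we have $V(Y_0)=v$ and $m_1=R$. Then, with conditional probability at least $c\eta e^v$, $y_1\in I_0$ and $y_2,\dots,y_p\notin I_1$, so that time $p$ is settled in mode $0$. The same argument with $S_{-p}=0$ and $e_{1-p},\dots,e_0\le-K$ gives $U(Y_0)=0$ and $|m_1|\le K$, after which $I_1$ is hit with probability at least $c\eta$. We obtain
\[
c\eta e^v(2^{-p}\pi-p\sigma)\le J_1=J_0\le C\eta,\qquad
c\eta\{c(1-\pi)-p\sigma\}\le J_0=J_1\le C\pi\eta e^v .
\]
With \eqref{sig}, the first chain gives $\pi\le Ce^{-v}$ and $\sigma\le C\eta$. The second then gives $\pi\ge ce^{-v}$.

\medskip\noindent\emph{Step 3: tails.}
The event $\{m_1\ne\mu_0(Y_0),\,|m_1|>r(w)\}$ is empty for $w\ge b$. For $w<b$ it implies either $S_0=0$ and $U(Y_0)>\max(w,L)$, or $S_0=1$ and $V(Y_0)>w$. By \eqref{scores} and \eqref{freq}, its probability is at most
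\[
p\sigma+Ce^{-\max(w,L)/\lambda}+C\pi e^{-(w-v)_+/\lambda}\le Ce^{-\max(w,L)/\lambda}.
\]
Consequently, uniformly in $w\ge0$,
\begin{equation}\label{newtail}
\PP\{m_1\ne\mu_0(Y_0),\,|m_1|>r(w)\}\le o(1)\,e^{-w/\lambda^2}\one(w<b).
\end{equation}
The same argument gives $\PP\{m_1\ne\mu_0(Y_0)\}\to0$. Start the chain with rule $\mu_0$ from $Y_0$ and drive it by the same innovations. For any fixed number of steps it agrees with our process with probability tending to one. Since that chain is uniformly ergodic, the stationary finite-dimensional laws of $(y_n,m_n)$ under $\mu_v$ converge in total variation to those under $\mu_0$.

\medskip\noindent\emph{Step 4: memory.}
Let $k\in[k_v,2k_v]$ and put
\[
\delta_v=e^{-v}\{e^{-(1-1/\lambda)t_v}+e^{-R^2/8}\}=o(e^{-v}).
\]
By \eqref{freq}, the mode changes during $[-1,k+p]$ with probability at most $Ck_v\eta\le C\delta_v$. Hence
\begin{equation}\label{alow}
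\alpha_k\ge\PP(S_0=S_{k+p}=1)-\pi^2\ge ce^{-v}.
\end{equation}

Suppose now that $r(w)=O(e^{w/s_0})$, and that $\lambda$ was chosen with $\lambda^2<s_0/2$. We can find $s>2$ such that
\[
\EE|y_0|^s\le C\qquad\text{and}\qquad\delta_v^{1-2/s}=o(e^{-v}).
\]
Indeed, \eqref{newtail} gives the moment bound for $s<s_0/\lambda^2$. If $r(w)/\sqrt w\to\infty$, then $t_v/v$ and $R^2/v$ tend to infinity, and any such $s>2$ will do. Otherwise these ratios are bounded away from zero, the moment bound holds for every $s$, and we take $s$ large.

We use Davydov's inequality \cite{Dav}: if $\alpha$ is the strong mixing coefficient between two random variables $X$ and $X'$, then for $s>2$,
\begin{equation}\label{dav}
|\Cov(X,X')|\le C\alpha^{1-2/s}\|X\|_s\|X'\|_s .
\end{equation}
Let $A=\{S_0=0\}$. On $A$, until the mode changes, the process follows the chain that always uses the mode-$0$ formula. This chain satisfies Doeblin's condition in $2p$ steps, uniformly in $v$. To see this, note that $p$ innovations below $-K$ make $U=0$. After that, observations in $[-1,0]$ keep $U=0$ and have conditional density at least $c$. So, given $A$, the law of $(y_0,y_k)$ is within $C\delta_v+Ce^{-ck}\le C\delta_v$ of a product law in total variation. By \eqref{dav}, $\Cov(y_0,y_k\mid A)=o(e^{-v})$.

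Put $W=\{y_0-\EE(y_0|A)\}(y_k-\EE y_0)$. Then
\[
\Cov(y_0,y_k)=\PP(A)\Cov(y_0,y_k\mid A)+\EE(W\one_{A^c}).
\]
The event $N=\{S_{-1}=S_{k-1}=1,\ |e_0|\le R/2,\ |e_k|\le R/2\}$ differs from $A^c$ by an event of probability at most $C\delta_v$. By H\"older's inequality, replacing $A^c$ by $N$ costs $o(e^{-v})$. On $N$ we have $y_0,y_k\ge R/2$, and so $W\ge R^2/9$ for large $v$. Thus
\begin{equation}\label{clow}
\Cov(y_0,y_k)\ge c\,r(v)^2e^{-v}.
\end{equation}
For large $v$, the constants $c$ in \eqref{alow} and \eqref{clow} exceed $e^{-\varepsilon v}$.

\medskip\noindent\emph{Step 5: a single model.}
Start from $\mu^{(0)}=0$. Obtain $\mu^{(j)}$ from $\mu^{(j-1)}$ by the construction above, with $\varepsilon_j\downarrow0$, $\lambda_j\downarrow1$ and a large $v_j$. Write $b_j$ and $k_j$ for the corresponding $b$ and $k_v$. Let $T_j(w)$ be the stationary probability that $|m_1|>r(w)$ at stage $j$. We choose $v_j$ so large that the following hold.
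\begin{itemize}
\item[(a)] $\mu^{(j)}=\mu^{(j-1)}$ on $[-j,j]^p$ outside a set of Lebesgue measure at most $2^{-j}$. This is possible because, for large $v$, every window in this cube that avoids $I_1$ has mode $0$ and $U\le L$.
\item[(b)] The stationary laws of $(y_n,m_n)_{|n|\le j}$ at stages $j-1$ and $j$ differ by at most $2^{-j}$ in total variation.
\item[(c)] $T_j(w)\le T_{j-1}(w)+2^{-j}e^{-w/\lambda_j^2}\one(w<b_j)$ for all $w\ge0$. This follows from \eqref{newtail} and the convergence in Step 3, since $|\mu^{(j-1)}|>r(w)$ is possible only for $w$ in a fixed bounded interval.
\item[(d)] Each of the finitely many covariances bounded in \eqref{alow} and \eqref{clow} at an earlier stage changes by at most $2^{-j}$ times its lower bound. In \eqref{alow} we keep the events defined at that earlier stage. This is possible by Step 3 and, for \eqref{clow}, the moment bound.
\end{itemize}
By (a), $\mu^{(j)}(Y)$ is eventually equal to an integer $\mu(Y)$ for almost every $Y$. By (b), the finite-dimensional laws converge in total variation. They are absolutely continuous in the $y$ variables, so the limit is a stationary solution of \eqref{model} with rule $\mu$. By (c), it satisfies
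\[
\PP\{|m_1|>r(w)\}\le\sum_{j:\,b_j>w}2^{-j}e^{-w/\lambda_j^2}\le e^{-(1-o(1))w}.
\]
When $r(w)=O(e^{w/s_0})$, (c) also bounds a moment of order greater than $2$ uniformly in $j$, so covariances converge. By (d), the limit retains at least half of each lower bound \eqref{alow} and \eqref{clow}. In view of \eqref{Dv}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thG}}

Condition \eqref{gauss} is equivalent to \eqref{tail} with $r(w)=\sqrt{2\kappa w}$. In one direction, use
\[
\PP(|m_1|>x)\,\PP(e_1>x/\kappa)\le\PP\{|y_1|>(1+1/\kappa)x\}.
\]
In the other, use that $\EE\exp\{y_1^2/(2+2\kappa')\}$ is a constant multiple of $\EE\exp\{m_1^2/(2\kappa')\}$, which is finite for every $\kappa'>\kappa$.

For this envelope, homogeneity gives $B(v)=\beta_p(\kappa)v$. We have $\beta_p=1$ exactly when \eqref{socp} has a solution with all $z_i=0$ and $\sum x_i^2\le1$. This means $w_p\le1$ in \eqref{rec}, that is, $\kappa\le\kappa_p$. By \eqref{scale}, $\beta_p(\kappa)\le\beta_p(\lambda\kappa)\le\lambda^p\beta_p(\kappa)$ and $\beta_p(\kappa)\ge\kappa/4$, so $\beta_p$ is continuous and unbounded. Dividing a solution for $\lambda\kappa$ by $\sqrt\lambda$ gives a solution for $\kappa$, so $\beta_p$ is strictly increasing where it exceeds $1$.

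For $\kappa>\kappa_p$ we have $D(t)=\gamma t$. All moments of $y_0$ are finite, so \eqref{dav} applies with every $s>2$. Theorems~\ref{upper} and~\ref{lower} now give (ii) and the case $\kappa=\kappa_p$ of (i). They also give (iii), because the lower bound holds on whole blocks $[k_j,2k_j]$.

It remains to treat $\kappa<\kappa_p$ in (i). In Step 1 of the proof of Theorem~\ref{upper}, take $v=-\log\PP(E)$. For small $\delta$ there is a plan for $r_\delta$ with all $z_i=0$ and $(1+\delta)U_p\le v$. For this plan $\QQ=\QQ_0$, so $\PP(E\setminus G)=\PP(E)\QQ(G^c)$. Together with the second line of \eqref{change}, this improves \eqref{overlap} for large $v$ to
\[
\PP(E\setminus G)+\PP(E'\cap G)\ge c\,\PP(E).
\]
For bounded $v$ the same inequality follows from \eqref{overlap}.

We finish with the usual Cheeger argument; compare Lawler and Sokal \cite{LS}. Let $f\in L^2(\cF_0)$ have median $0$, and let $g\in L^2(\cG_0)$. Take $E=\{f_+^2>u\}$, $E'=\{f\le0\}$ and $G=\{g_+^2>u\}$, and integrate over $u>0$. This gives
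\[
c\,\EE f_+^2\le\EE|f_+^2-g_+^2|\le\|f-g\|_2\,(2\|f\|_2+\|f-g\|_2).
\]
The same bound holds for $f_-$, and hence $\Var f\le C\,\EE(f-g)^2$. With $g=\EE(f|\cG_0)$, this shows that the maximal correlation between $Y_0$ and $Y_p$ is less than $1$. Maximal correlations are submultiplicative along the Markov chain $\{Y_{jp}\}$, so $\alpha_k$ and $\rho_k$ decay exponentially. \qed

\subsection{Proof of Theorem~\ref{thH}}

For $\varepsilon\in(0,1)$,
\[
\tfrac12\PP(|m_1|>x)\le\PP(|y_1|>x)\le\PP\{|m_1|>(1-\varepsilon)x\}+\PP(|e_1|>\varepsilon x).
\]
So the tail conditions are equivalent to \eqref{tail} with $r(w)=(w/\tau)^{1/a}$ in (i) and $r(w)=\sqrt w\,e^{w/a}$ in (ii). In both cases $r(w)/\sqrt w\to\infty$, and $x\mapsto r(x^2/2)$ is convex on $[0,\infty)$.

For a plan at level $v$, put $g_i=r(U_{i-1})+r(V_{i-1})$, so that $g_1=r(v)$. Convexity gives
\[
g_{i+1}\ge r(x_i^2/2)+r(z_i^2/2)\ge2r(g_i^2/8),\qquad\max(U_p,V_p)\ge\Lambda g_p^2/8 .
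\]
For the plan with $x_i=z_i$ and equality in \eqref{plan}, each new cost dominates all earlier ones as $v\to\infty$. For that plan,
\[
g_{i+1}\le2r\{(1+o(1))g_i^2/8\},\qquad\max(U_p,V_p)\le(1+o(1))\Lambda g_p^2/8 .
\]
Let $\Psi(t)=r^{-1}(\sqrt{2t})$. Since $\Psi(t)\le\Psi(\lambda t)\le\lambda\Psi(t)$ for $\lambda\ge1$, factors $1+o(1)$ pass through $\Psi$. Also $H(v)\sim B(v)$. Inverting the recursions gives
\[
D(t)\sim\Psi\bigl(4\Psi^{\circ(p-1)}(t/\Lambda)\bigr),
\]
where $\Psi^{\circ j}$ is the $j$th iterate. In (i), $\Psi(t)=\tau(2t)^\nu$, and in (ii), $\Psi(t)\sim(a/2)\log t$. Hence, respectively,
\[
D(t)\sim2^a(2^\nu\tau)^{(1-\nu^p)/(1-\nu)}(t/\Lambda)^{\nu^p}
\qquad\text{and}\qquad D(t)\sim\frac a2\log_pt .
\]
Theorem~\ref{upper} gives the bounds on $\alpha_k$. The bounds on $\rho_k$ follow from \eqref{dav}, letting $s\to\infty$ in (i) and $s\uparrow a$ in (ii). Finally, $r(D)^2=e^{o(D)}$ in (i) and $r(D)^2=e^{(2/a+o(1))D}$ in (ii), so Theorem~\ref{lower} gives the matching lower bounds. \qed

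\end{document}
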